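# A Barrier at 3 for Rounding the MFN Relaxation of Capacitated Facility Location with Supported Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-commodity flow network (MFN) relaxation of Capacitated Facility Location has one flow test for each partial assignment of the clients. The rounding algorithms of An, Singh and Svensson (ratio 288) and of Kao (ratio 9.0927) apply one test to a candidate solution. That test is *supported*: it assigns a client only to facilities that serve it in the candidate.

For every $\varepsilon>0$, we construct an instance with uniform capacities and a candidate that passes **all** supported tests, although the optimum exceeds $3-\varepsilon$ times its cost. Hence no rounding step that uses only supported tests can guarantee a ratio below 3 against its candidate. The best previous lower bound was 2.

The loss lies in the connection cost, and it persists when any constant factor is allowed on the opening cost. In this form the bound is tight: one supported test suffices for a factor $3+\varepsilon$ on the connection cost and $O(\varepsilon^{-3})$ on the opening cost. The proof of the lower bound uses Alberti's rank-one theorem. It does not cover arbitrary tests, so the integrality gap of the full relaxation remains open.

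## 1 Introduction

An instance of capacitated facility location (CFL) consists of facilities $\mathcal F$ and clients $\mathcal D$ in a metric space with distances $c$. Facility $i$ costs $o_i$ to open and can then serve at most $u_i$ clients. We must open facilities and assign every client, minimizing the opening cost plus the total distance travelled.

The first constant ratios came from local search. They are due to Korupolu et al. [13] for uniform capacities and to Pál et al. [14] in general. The current ratios are 3 for uniform capacities [2], 5 in general [6], and $3+\varepsilon$ for equal opening costs [10].

The natural LP has an unbounded gap, and Williamson and Shmoys [16] asked for a relaxation with a constant one. An, Singh and Svensson [5] answered with the MFN relaxation and a ratio of 288. Kao [11] lowered the ratio to $(10+\sqrt{67})/2\approx9.0927$. The only lower bound we know for the relaxation is 2 [5], which already arises for knapsack-cover inequalities [7].

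Neither algorithm solves the relaxation. Each takes a candidate $(x,y)$, derives a partial assignment $g$ from it, and applies the flow test of $g$. If the test fails, the candidate is cut off. Otherwise it is rounded. An et al. choose $g\le 2x$, and Kao chooses $g\le x/(1-\alpha)$ for a parameter $\alpha\le1/3$. In both cases $g_{ij}=0$ whenever $x_{ij}=0$, and we call such a test *supported*. We ask how far Kao's guarantee can be improved by better rounding, by a better supported test, or by many such tests.

### 1.1 Our Contribution

Write $o(y)=\sum_i o_iy_i$ and $c(x)=\sum_{i,j}c_{ij}x_{ij}$, and let OPT be the optimal integral cost.

**Theorem 1.** *For all $\varepsilon\in(0,1)$ and $K>0$, there are a CFL instance with uniform capacities and a solution $(x,y)$ of its natural LP that passes every supported test and satisfies*
$$\mathrm{OPT}>K\cdot o(y)+(3-\varepsilon)\cdot c(x).$$

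Take $K=3$, and consider any procedure that must either find a failed supported test or round its candidate. It cannot guarantee a ratio below 3, whatever its running time. For uniform capacities, such a guarantee therefore cannot beat the ratio known for local search. Raising entries of $y$ before testing, as in [5, 11], does not help, since it only enlarges capacities in the test.

Kao's analysis has coefficient $(7-4\alpha)/(1-\alpha)^2>7$ on the connection cost. Our second result shows that the exact threshold for this coefficient, with supported tests, is 3.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a randomized polynomial-time algorithm that applies one supported test to a candidate $(x,y)$. If the test is passed, it returns an integral solution of expected cost at most $O(\varepsilon^{-3})\cdot o(y)+(3+\varepsilon)\cdot c(x)$.*

The construction also gives an integrality gap in the usual sense, once some unnecessary facility–client pairs are deleted.

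**Corollary 3.** *For every $\varepsilon\in(0,1)$, there are an instance with uniform capacities and a set $E\subseteq\mathcal F\times\mathcal D$ with the following properties. Forbidding all pairs outside $E$ does not change OPT. The MFN relaxation written for $E$ alone, with $x$ and all tests vanishing outside $E$, has integrality gap greater than $3-\varepsilon$.*

These results do not bound the gap of the unrestricted relaxation from below. We neither claim nor expect that our candidate passes every unsupported test. Also, Theorem 1 concerns guarantees that hold for each candidate, as those of [5, 11] do. It does not address an analysis that exploits the history of the ellipsoid method.

**Overview of the Construction and Techniques.** A candidate pays once for an edge that can be used three times: by $g$, by the test flow moving forward, and by the test flow undoing $g$. We build a network of short assignments on a high-dimensional torus in which all three uses are nearly lossless. It lets a small excess of demand travel far at no extra charge.

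A test can disable part of this network by leaving clients unassigned. Leaving many unassigned makes the test weak, so the danger comes from thin layers that chop the network into pieces. We therefore add a second, cheap network. It is far too small to carry the excess all the way, but it has ample capacity across any hypersurface.

By duality, a failed test gives a vector-valued function on the torus. As the mesh shrinks, these functions converge to one of bounded variation. The first network pays for the absolutely continuous part of its derivative. The singular part has rank one by Alberti's theorem [3]. It therefore behaves like a cut, and the second network pays for it.

The closest constructions we know come from other areas. Chen and Tan [8] use a fine geometric network that resists every coarse partition to prove lower bounds for flow sparsifiers. Khot and Naor [12] exhibit flat tori whose metrics are poorly approximated by cuts. For Theorem 2 we use the test of [5, 11] and change the rounding that follows it.

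**Organization of this paper.** Section 2 gives the construction and Section 3 the algorithm. They are analyzed in Sections 4 and 5.

### 1.2 Preliminaries

A *candidate* is a pair $x\in[0,1]^{\mathcal F\times\mathcal D}$, $y\in[0,1]^{\mathcal F}$. We write $x(i)=\sum_jx_{ij}$, and likewise for other assignments. The natural LP requires $\sum_ix_{ij}=1$, $x(i)\le u_iy_i$ and $x_{ij}\le y_i$.

**Definition 1 (Tests).** A *test* is a matrix $g\ge0$ with $g(i)\le u_i$ for all $i$ and $r_j:=1-\sum_ig_{ij}\ge0$ for all $j$. It is *supported* on $x$ if $x_{ij}=0$ implies $g_{ij}=0$.

**Definition 2 (The MFN relaxation [5]).** The network of $g$ has nodes $i,i'$ for each facility and $j,j'$ for each client. Its arcs are as follows.

| arc | $(j,i)$ | $(i,j)$ | $(i,i')$ | $(i',j')$ |
|---|---|---|---|---|
| capacity | $x_{ij}$ | $g_{ij}$ | $y_i(u_i-g(i))$ | $y_ir_j$ |

The candidate *passes* $g$ if $r_j$ units can be sent from $j$ to $j'$ simultaneously for all $j$. The relaxation minimizes $o(y)+c(x)$ over the candidates that pass all tests.

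**One test is easier to fool than all of them.** Take a star with $k>2$ leaves and unit edges. The center holds a free facility of capacity $k$. Each leaf holds $U+2$ clients, where $U$ is large, and a free facility of capacity $U$. It also holds a large costly facility with $y_i=1/k$. Let $x$ send one excess unit from each leaf to the center and one to the leaf's costly facility.

If $g$ agrees with $x$ on the free facilities and is zero elsewhere, the test is passed. Each remaining unit climbs to the center and descends evenly to all leaves. Here $c(x)=k$, whereas any solution with $O(1)$ costly facilities pays $3k-O(1)$. However, the supported test that fills only the free facilities at the leaves fails. Our construction must withstand all such selective tests.

## 2 The Lower-Bound Construction

**Parameters.** We choose, in this order, an integer $m\ge20$, a large power of two $\lambda\ge m^2$, and a large multiple $n$ of $m$. Put
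$$d=\lambda^{16},\quad L=\lambda^{14},\quad k=m^d,\quad \beta=\tfrac12+\tfrac2m,\quad h=\tfrac1n,\quad\delta=\tfrac1{n^2}.$$
Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. The *sites* are the points of the grid $V=(\delta\mathbb Z/\mathbb Z)^d$. The Euclidean norm is written $|\cdot|$.

**The Metric.** Let $H$ be an orthogonal $d\times d$ Hadamard matrix, with entries $\pm\lambda^{-8}$. Let $\Sigma$ consist of the $d$ coordinate vectors and the $d$ rows of $H$. For every $\nu\in\mathbb R^d$ we have $|\nu|^2\le|\nu|_1|\nu|_\infty\le\lambda^{-8}|\nu|_1|H\nu|_1$. This gives the standard uncertainty inequality (compare [9])
$$\sum_{\sigma\in\Sigma}|\langle\nu,\sigma\rangle|\ge2\lambda^4|\nu|.\tag{1}$$
Set $\tau_\sigma=\delta$ for coordinate vectors and $\tau_\sigma=\lambda^8\delta$ for rows of $H$. Then each $\tau_\sigma\sigma$ is a grid vector.

Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $[-1,1]^d$ and the vectors $\pm L\sigma$, $\sigma\in\Sigma$. Thus $\|w\|\le|w|_\infty$ and $\|\sigma\|\le1/L$. Let $\mathrm{dist}$ be the induced quotient metric on $\mathbb T$.

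**The Facilities.** All facilities have the same capacity $U$, chosen below. Each site $v$ holds a facility of cost zero, called *hub* $v$. Partition $\mathbb T$ into $k$ half-open cubes of side $1/m$. At one site of each cube place a further facility, called a *terminal*. Let $t(v)$ be the terminal of the cube containing $v$. Each terminal costs $Z/m$, where $Z=z|V|$ and $z$ is an integer chosen below.

**The Clients.** Define the ramp
$$\theta(s)=\min\{1,\max\{0,\tfrac12+m(s-\tfrac12)\}\}.$$
Let $P$ be the law of $(\theta(\xi_1),\dots,\theta(\xi_d))$ for uniform $\xi\in[0,1]^d$. For $p\in[0,1]^d$, let $[p]$ be $hp$ rounded down coordinatewise to the grid. Each site $v$ has two kinds of clients.

- It has $W=\beta z/h$ *link clients*. Each has a list of $m$ hubs, with repetitions allowed. The list of a uniformly chosen one is distributed as $(v+[p_1],\dots,v+[p_m])$, with $p_1,\dots,p_m$ drawn independently from $P$. These probabilities are rational, and we choose $z$ so that all counts are integers.
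- It has $U-W+z$ *residents*, located at $v$.

Join each link client to the sites on its list by edges of length $h/2$, and take shortest-path distances. Two sites on one list are within distance $h$, so the distances between sites do not change.

**The Candidate.** Set $y=1$ on hubs and $y=1/k$ on terminals. A link client sends $1/m$ to each entry of its list. The residents of $v$, in equal shares, send

- $z$ units to $t(v)$;
- $z/(\lambda^3\tau_\sigma)$ units to each of the hubs $v\pm\tau_\sigma\sigma$, for every $\sigma\in\Sigma$;
- the rest to hub $v$.

Choose $U>\max\{Z,W|V|\}$ so large that each resident sends at most $1/(4k)$ away from its own hub. By translation invariance, every hub has load exactly $U$. Every terminal has load $Z/k$. Hence $(x,y)$ satisfies the natural LP.

**Theorem 4.** *Fix $m\ge20$. For every sufficiently large $\lambda$, and then every sufficiently large $n$, the following hold.*

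1. *$o(y)=Z/m$, $\ c(x)\le(\frac14+\frac3m)Z$, and $\mathrm{OPT}\ge(\frac34-\frac1m)Z$.*
2. *The candidate passes every test that assigns link clients only to hubs on their lists.*

We prove this in Section 4. Theorem 1 follows by taking $m>4(K+10)/\varepsilon$.

*Proof of Corollary 3.* Let $E$ contain all pairs involving a resident, and the pairs joining each link client to its list. By Theorem 4, it suffices to find an optimal solution inside $E$. We may assume that all hubs are open.

Suppose a link client $j$ is served by a facility $i$ off its list. Then $c_{ij}=h/2+\mathrm{dist}(a,i)$ for some hub $a$ on its list. If $a$ has room, move $j$ there. Otherwise $a$ serves a resident, because $U>W|V|$, and we exchange that resident with $j$. The cost does not increase, by the triangle inequality, and one fewer pair lies outside $E$. ∎

## 3 Rounding with One Supported Test

We now describe the algorithm for Theorem 2. Fix $\alpha=\Theta(\varepsilon)$ with $\alpha\le1/3$, and let $\kappa=1/(1-\alpha)$. We use the following result of Abrams et al., which is also the last step of the algorithm in [5].

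**Lemma 5** ([1]; see [5, Section 3]). *There is an absolute constant $C_0$ with the following property. Consider a metric instance with splittable demands $e_j$, capacities $\hat u_i$ and opening costs $\hat o_i$. Suppose that*
$$\sum_if_{ij}=e_j,\qquad0\le f_{ij}\le\hat y_ie_j,\qquad f(i)\le\hat u_i\hat y_i,\qquad0\le\hat y_i\le1.$$
*Then one can find in polynomial time a set $S_0$ and a fractional assignment $f^0$ of all demands to $S_0$, with $f^0(i)\le2\hat u_i$ and $\hat o(S_0)+c(f^0)\le C_0(\hat o(\hat y)+c(f))$.*

**Initial Classification.** A facility is *large* if $y_i\ge\alpha^3$, and *small* if $0<y_i<\alpha^3$.

**The Test.** As in [5, 11], compute a maximum fractional assignment $b\le\kappa x$ of clients to large facilities that respects demands and capacities. Its residual graph has an arc $(j,i)$, for large $i$, when $b_{ij}<\kappa x_{ij}$. It has an arc $(i,j)$ when $b_{ij}>0$.

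Let $J$ and $A$ be the clients and facilities reachable from the clients that $b$ does not fully assign. Let $g$ equal $b$ on $A$ and zero elsewhere. This test is supported. If it fails, stop. Otherwise take a feasible flow. For $j\in J$, let $f_{ij}$ be the amount of commodity $j$ that exits through $i$.

**Rounding the Small Facilities.** Put $e_j=\sum_{i\text{ small}}f_{ij}$ and $J'=\{j\in J:e_j>\alpha r_j\}$. Apply Lemma 5 to the small facilities and the clients $J'$, with
$$\hat y=y/\alpha,\qquad\hat u=\alpha u,\qquad\hat o=o/\alpha.$$
This gives $S_0$ and $f^0$. In addition, sample each small facility independently with probability $q_i=y_i/\alpha^3$.

**Final Output.** Open the large facilities, $S_0$, and the sampled facilities. Return a minimum-cost assignment to them.

## 4 Proof of Theorem 4

Section 4.1 proves the first statement. For the second, Section 4.2 turns a failed test into a vector-valued potential, and Section 4.3 turns the potential into a smooth function on $\mathbb T$. Sections 4.4 and 4.5 show that such functions cannot exist for arbitrarily large $n$.

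**Notation.** Let $\mathbb R^k_0$ be the space of vectors that are indexed by the terminals and sum to zero. On it define
$$M(a)=\max_ta_t,\qquad N(a)=M(a)+M(-a).$$
The function $M$ is nonnegative and sublinear, $N$ is a norm, and $\max_t|a_t|\le N(a)\le kM(a)$. Unmarked integrals are over $\mathbb T$ with Lebesgue measure. In this section, constants in $O(\cdot)$ depend only on $m$ and $\lambda$.

### 4.1 The costs

Let $\rho=\frac12-\frac1m$, and let $\zeta$ be the fraction of sites within distance $\rho$ of a given site.

**Lemma 6.** *For fixed $m$, we have $\zeta\to0$ as $\lambda\to\infty$, uniformly in $n$.*

*Proof.* A site $v$ within distance $\rho$ of $0$ has a lift $w_0+w_1+w_2$ with $|w_0|_\infty\le\rho$, $|w_1|_1\le L$ and $|Hw_2|_1\le L$. Round the coordinates of $w_1$ and $Hw_2$ toward zero to integers. Each rounding has at most $(2d+1)^L$ outcomes and Euclidean error at most $\sqrt L$. So $w_1+w_2$ is within Euclidean distance $2\sqrt L$ of a vector $a$ from a fixed set of size at most $(2d+1)^{2L}$.

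Consequently, at most $16m^2L$ coordinates of $v-a$ are farther than $\frac12-\frac1{2m}$ from $\mathbb Z$. For fixed $a$ and a random site $v$, each coordinate independently has this property with probability at least $\frac1m-\delta\ge\frac1{2m}$. For large $\lambda$ we have $16m^2L\le d/(4m)$. Hoeffding's inequality and a union bound then give
$$\zeta\le(2d+1)^{2L}e^{-d/(8m^2)}\longrightarrow0.\qquad∎$$

**Lemma 7.** *If $\zeta\le m^{-3}$, the first statement of Theorem 4 holds.*

*Proof.* Clearly $o(y)=Z/m$. Adding the costs of link clients, of assignments to terminals, and of assignments along $\Sigma$ gives
$$c(x)\le Z\Big(\frac\beta2+\frac1m+\frac{4d}{\lambda^3L}\Big)=Z\Big(\frac14+\frac2m+\frac4\lambda\Big)\le Z\Big(\frac14+\frac3m\Big).$$

Consider an integral solution, and let $S$ be its set of open terminals. If $|S|>m$, it costs more than $Z$. Otherwise put $\pi(v)=\min\{\rho,\mathrm{dist}(v,S)\}$, and give each facility the value of its site.

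A resident of $v$ served by $i$ pays at least $\pi(v)-\pi(i)$. A link client with list $a_1,\dots,a_m$ pays at least $h/2+\min_l\pi(a_l)-\pi(i)$. Since $\pi$ vanishes on $S$, the subtracted terms total at most $U\sum_v\pi(v)$.

The average of $\pi$ over a list exceeds its minimum by at most $h$. The two are equal unless an entry lies within distance $\rho$ of $S$. This happens for at most a fraction $m^2\zeta$ of the link clients. The averages, summed over all link clients, equal $W\sum_v\pi(v)$. So the connection cost is at least
$$z\sum_v\pi(v)+\frac{\beta Z}2-\beta Zm^2\zeta\ \ge\ Z\Big(\rho+\frac\beta2-\rho m\zeta-\beta m^2\zeta\Big)\ \ge\ Z\Big(\frac34-m^2\zeta\Big).\qquad∎$$

### 4.2 The potential of a failed test

For a test $g$ and a map $\Phi:\mathcal F\cup\mathcal D\to\mathbb R^k_0$, define
$$\mathcal E=\sum_{i,j}x_{ij}M(\Phi(j)-\Phi(i))+\sum_{i,j}g_{ij}M(\Phi(i)-\Phi(j))+\sum_{\text{hubs }v}(U-g(v))M(\Phi(v)).$$
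Since $\sum_ix_{ij}=1$, every real function $\psi$ on $\mathcal F\cup\mathcal D$ satisfies
$$\sum_jr_j\psi(j)=\sum_{i,j}x_{ij}(\psi(j)-\psi(i))+\sum_{i,j}g_{ij}(\psi(i)-\psi(j))+\sum_i(x(i)-g(i))\psi(i).\tag{2}$$

**Lemma 8.** *If the candidate fails $g$, then some $\Phi$ satisfies $\mathcal E<-\frac Zk\sum_t\Phi_t(t)$.*

*Proof.* By LP duality, there are finite lengths $\ell\ge0$ on all arcs such that the capacity-weighted total length is less than $\sum_jr_j\,\mathrm{dist}_\ell(j,j')$.

For a terminal $t$, let $\psi_t(w)$ be the minimum of $\mathrm{dist}_\ell(w,i')$ over all hubs $i$ and $i=t$. Put $\bar\psi=\frac1k\sum_t\psi_t$ and $\Phi_t=\psi_t-\bar\psi$. For every $t$,
$$\mathrm{dist}_\ell(j,j')\le\psi_t(j)+\ell(t',j')+\sum_{\text{hubs }i}\ell(i',j').$$
Averaging over $t$ gives $\mathrm{dist}_\ell(j,j')\le\bar\psi(j)+\sum_iy_i\ell(i',j')$. The arcs $(i',j')$ therefore cancel, leaving
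$$\sum_jr_j\bar\psi(j)>\sum_{i,j}x_{ij}\ell(j,i)+\sum_{i,j}g_{ij}\ell(i,j)+\sum_iy_i(U-g(i))\ell(i,i').$$

An arc from $w_1$ to $w_2$, between a client and a facility, has length at least
$$\max_t(\psi_t(w_1)-\psi_t(w_2))=\bar\psi(w_1)-\bar\psi(w_2)+M(\Phi(w_1)-\Phi(w_2)).$$
Similarly, $\ell(i,i')\ge\bar\psi(i)+M(\Phi(i))$ for a hub $i$. Applying (2) to $\bar\psi$, with $x(i)=U$ on hubs, we obtain
$$\mathcal E<\sum_t\Big[\frac Zk\bar\psi(t)-g(t)\bar\psi(t)-\frac{U-g(t)}k\ell(t,t')\Big].$$
Finally, $\bar\psi(t)\ge\psi_t(t)/k$ and $\ell(t,t')\ge\psi_t(t)$. Since $U\ge Z$, the bracket is at most $\frac Zk(\bar\psi(t)-\psi_t(t))=-\frac Zk\Phi_t(t)$. ∎

Next we restrict $\Phi$ to the hubs. With $v,v_1,v_2$ independent uniform sites, define
$$D(\Phi)=\mathbb E\,M(\Phi(v_1)-\Phi(v_2)),\qquad X=\lambda^{-3}\sum_{\sigma\in\Sigma}\tau_\sigma^{-1}\,\mathbb E\,N(\Phi(v+\tau_\sigma\sigma)-\Phi(v)).$$
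Let $Y$ be $1/Z$ times the sum of the terms of $\mathcal E$ that involve link clients. Let $r(v)$ be the average of $r_j$ over the link clients of $v$.

**Lemma 9.** *The map in Lemma 8 can be scaled so that*
$$D(\Phi)=1,\qquad X+Y<1,\qquad\mathbb E\big[r(v)\min\{1,M(\Phi(v))\}\big]=O(h).$$

*Proof.* For a resident $j$ of $v$, put $\eta_j=M(\Phi(v)-\Phi(j))$. We have $\eta_j\le kM(\Phi(j)-\Phi(v))$ and $1-x_{vj}\le1/(4k)$. Hence
$$(1-x_{vj})\eta_j\le\tfrac12x_{vj}M(\Phi(j)-\Phi(v)).\tag{3}$$
For $t=t(v)$ we also have
$$-\Phi_t(t)\le-\Phi_t(v)+\eta_j+M(\Phi(j)-\Phi(t)).\tag{4}$$
Since $t(v)$ is uniform and the coordinates of $\Phi(v_1)$ sum to zero,
$$-\mathbb E\,\Phi_{t(v)}(v)=\mathbb E\big[\Phi_{t(v)}(v_1)-\Phi_{t(v)}(v)\big]\le D(\Phi).$$
Let $\mathcal E^\circ$ be $\mathcal E$ without the terms $x_{tj}M(\Phi(j)-\Phi(t))$ for terminals $t$. Multiply (4) by $x_{tj}$, sum over residents, and use Lemma 8. This gives
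$$\mathcal E^\circ<Z\,D(\Phi)+\sum_{t,j}x_{tj}\eta_j.\tag{5}$$
By (3), the last sum is at most $\mathcal E^\circ/2$. Thus $D(\Phi)>0$. After scaling to $D(\Phi)=1$, we have $\mathcal E^\circ<2Z$.

For a resident $j$ of $v$ and another hub $a$,
$$M(\Phi(v)-\Phi(a))\le\eta_j+M(\Phi(j)-\Phi(a)).$$
With weights $x_{aj}$, the left sides sum to $ZX$. So (3) gives $Z(X+Y)+\sum_{t,j}x_{tj}\eta_j\le\mathcal E^\circ$, and (5) yields $X+Y<1$. The coordinate directions in $X$ now give, for every grid vector $w$,
$$\mathbb E\,N(\Phi(v+w)-\Phi(v))\le\lambda^3|w|_\infty.\tag{6}$$

For the last claim put $\chi=\min\{1,M(\Phi)\}$. Then $\chi(w_1)-\chi(w_2)\le M(\Phi(w_1)-\Phi(w_2))$. Applying (2) to $\chi$ gives
$$\sum_jr_j\chi(j)\le\mathcal E^\circ+\sum_{t,j}x_{tj}\chi(j)\le3Z.$$
A link client $j$ of $v$ with list $a_1,\dots,a_m$ satisfies
$$\chi(v)\le\chi(j)+\frac1m\sum_l\Big[N(\Phi(v)-\Phi(a_l))+kM(\Phi(j)-\Phi(a_l))\Big].$$
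Multiply by $r_j\le1$ and sum over link clients. By (6), and since $W|V|=\beta Z/h$,
$$\frac{\beta Z}h\,\mathbb E[r(v)\chi(v)]\le3Z+\beta\lambda^3Z+kZ.\qquad∎$$

### 4.3 The contribution of the link clients

A test may send each link client to whichever hub on its list suits it best. We show that this choice gains little. We use the dimension-free inequality
$$\mathbb E|F-\mathbb EF|\le\tfrac12\,\mathbb E|\nabla F|\tag{7}$$
for Lipschitz functions $F$ on a unit cube with the uniform measure. It follows from Pisier's Gaussian inequality $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E|\nabla F|$ [15], by composing each coordinate with the normal distribution function.

For a smooth $\varphi:\mathbb T\to\mathbb R^k_0$, a measurable $r:\mathbb T\to[0,1]$, and $p,q\in[0,1]^d$, define
$$T(\varphi)=\lambda^{-3}\sum_{\sigma\in\Sigma}\int N(\partial_\sigma\varphi),\qquad Q(p,q)=\frac1h\int(1-r(v))\,M\big(\varphi(v+hq)-\varphi(v+hp)\big)\,dv.$$
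Define $D(\varphi)$ as before, using uniform points of $\mathbb T$.

**Lemma 10.** *Suppose the candidate fails a test that assigns link clients only to hubs on their lists. Then there are $\varphi$ and $r$ such that*

- (a) $D(\varphi)=1+O(h)$;
- (b) $\int r\cdot\min\{1,M(\varphi)\}=O(h)$;
- (c) $\frac12T(\varphi)+\beta(1-\frac1m)\,\mathbb E\,Q(p,q)\le1+O(h)$, *for independent $p,q\sim P$.*

*Proof.* Take $\Phi$ and $r$ from Lemma 9, and extend them to be constant on the cubes $v+[0,\delta)^d$. Then (6) holds on $\mathbb T$ for all $w\in\mathbb R^d$.

Obtain $\varphi$ by convolving $\Phi$ with the uniform measure on each of the $2d$ segments $[0,\tau_\sigma\sigma]$, and with a smooth probability density supported in $[0,\delta]^d$. By (6), $\int N(\varphi-\Phi)=O(\delta)$, which proves (a) and (b). Moreover, $\partial_\sigma\varphi$ is an average of translates of $(\Phi(\cdot+\tau_\sigma\sigma)-\Phi)/\tau_\sigma$. Hence $T(\varphi)\le X$.

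Consider a link client $j$ with list $a_1,\dots,a_m$, and put $M_{l'l}=M(\Phi(a_{l'})-\Phi(a_l))$. The test assigns weight $1-r_j$ to this list. By sublinearity, for every $\gamma\ge0$, the terms of $\mathcal E$ involving $j$ total at least
$$(1-r_j)\min_{l'}\frac1m\sum_{l\ne l'}M_{l'l}\ \ge\ (1-r_j)\Big(1-\frac1m\Big)\gamma-\frac1m\sum_{l'}\sum_{l\ne l'}|M_{l'l}-\gamma|.$$

For $v\in\mathbb T$ let $G_v(p,q)=M(\varphi(v+hq)-\varphi(v+hp))$. Use $\gamma=\mathbb EG_v$ for the link clients of the site whose $\delta$-cube contains $v$. Average over these clients and integrate over $v$. Replacing $\Phi$ by $\varphi$ and $[p]$ by $hp$ changes the integrals by $O(\delta)=O(h^2)$. Therefore
$$Y\ge\beta\Big(1-\frac1m\Big)\mathbb E\,Q(p,q)-\frac{\beta m}h\int\mathbb E|G_v-\mathbb EG_v|\,dv-O(h).\tag{8}$$

Let $\Gamma=\max_t|\nabla\varphi_t|$. By (1), $\int\Gamma\le T(\varphi)/(2\lambda)$. View $G_v$ as a function of the $2d$ uniform variables that generate $p$ and $q$. It is a maximum of $k$ Lipschitz functions, and $\theta$ is $m$-Lipschitz. So its gradient has norm at most $hm(\Gamma(v+hp)+\Gamma(v+hq))$ almost everywhere. By (7),
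$$\int\mathbb E|G_v-\mathbb EG_v|\,dv\le\frac{hm}{2\lambda}T(\varphi).$$
Since $\beta\le1$ and $\lambda\ge m^2$, the integral term in (8) is at most $T(\varphi)/2$. Now (c) follows from $T(\varphi)+Y<1$. ∎

### 4.4 Passing to the limit

We use the following facts about maps $\varphi:\mathbb T\to\mathbb R_0^k$ of bounded variation (BV). Their distributional derivative is the sum of an absolutely continuous part $\nabla\varphi\,dv$ and a singular part. The first two facts are classical [4, Chapter 3].

- **(F1)** A sequence of mean-zero maps with uniformly bounded total variation has a subsequence converging in $L^1$, and almost everywhere, to a BV map. The total variation of each directional derivative, measured in any norm, is lower semicontinuous under this convergence.
- **(F2)** We have $\nabla\varphi=0$ almost everywhere on $\{\varphi=0\}$. For fixed $e\in\mathbb R^d$, the quotients $(\varphi(\cdot+se)-\varphi)/s$ converge in measure to $\nabla\varphi\,e$ as $s\to0$.
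- **(F3)** (Alberti's rank-one theorem [3].) The singular part equals $(a\otimes\nu)\mu$ for a finite positive measure $\mu$ and measurable fields $a(v)\in\mathbb R^k_0$ and $\nu(v)\in\mathbb R^d$ with $|\nu|=1$.

Fix $m$ and $\lambda$, and suppose that the second statement of Theorem 4 fails for infinitely many $n$. Lemma 10 supplies $\varphi_n$, $r_n$ and $Q_n$ for these $n$. By (c), the total variations of the $\varphi_n$ are bounded. Pass to a subsequence along which $\varphi_n-\int\varphi_n$ converges to a BV map $\varphi$ as in (F1).

We may also assume that the means $\int\varphi_n$ either converge or tend to infinity in norm. In the first case, add their limit to $\varphi$. Then $\chi_n=\min\{1,M(\varphi_n)\}$ converges almost everywhere to a function $\chi$. It equals $\min\{1,M(\varphi)\}$ in the first case and $1$ in the second. By (a) and (F2),
$$D(\varphi)=1,\qquad\nabla\varphi=0\ \text{ almost everywhere on }\{\chi=0\}.\tag{9}$$

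The next lemma says that unassigned clients cannot hide the absolutely continuous part of the derivative.

**Lemma 11.** *For all $p,q\in[0,1]^d$,*
$$\liminf_nQ_n(p,q)\ge\Big(1-\frac1m\Big)\int M\big(\nabla\varphi\,(q-p)\big).$$

*Proof.* Let $e=q-p$ and $\tilde r(v)=r_n(v-hp)$. Then
$$Q_n(p,q)=\frac1h\int(1-\tilde r(v))\,M(\varphi_n(v+he)-\varphi_n(v))\,dv.$$
By (b) and the bound on the total variation, $\int\tilde r\chi_n=O(h)$.

Fix $s\in(0,1)$, and let $l=\lfloor s/h\rfloor$ and $v_i=v+ihe$. Call $v$ *blocked* if $\tilde r(v_i)>1/m$ for some $0\le i<l$. A blocked point satisfies
$$\chi_n(v)\le\sum_{i<l}\Big[m\,\tilde r(v_i)\chi_n(v_i)+N(\varphi_n(v_{i+1})-\varphi_n(v_i))\Big].$$
So the integral of $\chi_n$ over the blocked points is $O(lh)=O(s)$. Every other point satisfies
$$\Big(1-\frac1m\Big)M(\varphi_n(v_l)-\varphi_n(v))\le\sum_{i<l}(1-\tilde r(v_i))\,M(\varphi_n(v_{i+1})-\varphi_n(v_i)),$$
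and the right side integrates over $\mathbb T$ to $lh\,Q_n(p,q)$. Hence, for every $B>0$,
$$\int\min\Big\{\frac{M(\varphi_n(v+lhe)-\varphi_n(v))}{lh},\ B\chi_n(v)\Big\}\,dv\le\frac{Q_n(p,q)}{1-1/m}+O(Bs).$$
Let $n\to\infty$, using convergence in $L^1$. Then let $s\to0$, using (F2) and bounded convergence. We obtain
$$\int\min\{M(\nabla\varphi\,e),B\chi\}\le\frac{\liminf_nQ_n(p,q)}{1-1/m}.$$
Letting $B\to\infty$ and applying (9) completes the proof. ∎

### 4.5 The overall bound

Let $w$ be uniform on $[-\frac12,\frac12]^d$. Our last lemma shows that the steps $q-p$ can realize a random displacement on the torus with almost no waste.

**Lemma 12.** *For every sublinear $F:\mathbb R^d\to\mathbb R$ and independent $p,q\sim P$, we have $\mathbb EF(q-p)\ge(2-\frac1m)\,\mathbb EF(w)$.*

*Proof.* Given $w$, choose a pair of bits independently for each coordinate $i$. With probability $2|w_i|$, choose $(1,0)$ if $w_i>0$ and $(0,1)$ if $w_i<0$. Otherwise choose $(0,0)$ or $(1,1)$ with equal probability. Unconditionally, all the bits are independent and uniform.

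Draw $\xi_i$ uniformly from the upper half of $[0,1]$ if the first bit is $1$, and from the lower half otherwise. Put $q_i=\theta(\xi_i)$, and obtain $p_i$ in the same way from the second bit. Then $p$ and $q$ are independent with law $P$.

The means of $\theta$ on the two halves are $1-\frac1{4m}$ and $\frac1{4m}$. Hence $\mathbb E[q-p\mid w]=(2-\frac1m)w$, and Jensen's inequality applies. ∎

With $a,\nu,\mu$ as in (F3), put
$$I_{\rm ac}=\int\mathbb E\,M(\nabla\varphi\,w),\qquad I_{\rm s}=\int N(a)\,d\mu.$$
For each fixed $w$,
$$\int M(\varphi(v+w)-\varphi(v))\,dv\le\int M(\nabla\varphi\,w)+\int M(\langle\nu,w\rangle a)\,d\mu.$$
To see this, mollify $\varphi$, integrate along segments, use the sublinearity of $M$, and remove the mollification. We now average over $w$. Since $\mathbb E|\langle\nu,w\rangle|\le1$ and $D(\varphi)=1$, we obtain
$$1\le I_{\rm ac}+I_{\rm s}.\tag{10}$$

By (F1) and (1),
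$$\liminf_nT(\varphi_n)\ge\lambda^{-3}\int N(a)\sum_{\sigma\in\Sigma}|\langle\nu,\sigma\rangle|\,d\mu\ge2\lambda I_{\rm s}.$$
By Fatou's lemma and Lemmas 11 and 12,
$$\liminf_n\mathbb E\,Q_n(p,q)\ge\Big(1-\frac1m\Big)\Big(2-\frac1m\Big)I_{\rm ac}.$$
For $m\ge20$,
$$\beta\Big(1-\frac1m\Big)^2\Big(2-\frac1m\Big)\ge\Big(1+\frac4m\Big)\Big(1-\frac5{2m}\Big)\ge1+\frac1m.$$
Taking the limit in Lemma 10(c) and using (10) therefore gives
$$1\ge\lambda I_{\rm s}+\Big(1+\frac1m\Big)I_{\rm ac}\ge1+\frac1m,$$
a contradiction. Together with Lemmas 6 and 7, this proves Theorem 4. ∎

## 5 Proof of Theorem 2

Assume that the test of Section 3 is passed. We construct a fractional assignment to the opened facilities and bound its expected cost. This suffices, because the transportation polytope is integral. The assignment may cover a client more than once, in which case we discard the excess.

### 5.1 The feasibility

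**Lemma 13.** *The amounts $f_{ij}$, $j\in J$, vanish for $i\in A$ and satisfy*
$$\sum_if_{ij}=r_j,\qquad f_{ij}\le y_ir_j,\qquad f(i)\le y_iu_i,\qquad c(f)\le(1+\kappa)c(x).$$
*Moreover, $\kappa f(i)\le\sum_{j\in J}b_{ij}$ for every large $i\notin A$.*

*Proof.* By the maximality of $b$, every facility in $A$ is full, so no flow exits there. The first three relations are constraints of the test. By the triangle inequality, $c(f)\le c(x)+c(g)\le(1+\kappa)c(x)$.

Arcs $(i,j)$ of positive capacity go only from $A$ to $J$. So the commodities of $J$ visit only clients of $J$, and $f(i)\le\sum_{j\in J}x_{ij}$. If $i$ is large and not in $A$, it is unreachable, so $b_{ij}=\kappa x_{ij}$ for all $j\in J$. ∎

Keep $b$ on the facilities of $A$, and on the clients outside $J$, which it fully assigns. For $j\in J$, assign $\kappa f_{ij}$ to each large $i\notin A$. By Lemma 13, no large facility is overloaded. Clients in $J\setminus J'$ are now fully covered, since $\kappa(r_j-e_j)\ge r_j$.

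A client $j\in J'$ still needs at most $e_j$. For small $i$ we have $f_{ij}\le(y_i/\alpha)e_j$, $f(i)\le(\alpha u_i)(y_i/\alpha)$ and $y_i/\alpha\le1$. So the algorithm's use of Lemma 5 is valid.

Assign $f_{ij}/q_i$ of client $j\in J'$ to each sampled facility $i$. The total amount $\Lambda_j$ assigned in this way has mean $e_j$ and variance at most
$$\sum_{i\text{ small}}f_{ij}^2/q_i\le\alpha^2e_j^2.$$
The missing fraction $\omega_j=\max\{0,1-\Lambda_j/e_j\}$ therefore has expectation at most $\alpha$. Cover it by assigning $\omega_jf^0_{ij}$ to each $i\in S_0$. Every small facility then has load at most $(\alpha^3+2\alpha)u_i\le u_i$.

### 5.2 The approximation guarantee

The large and sampled facilities have expected opening cost at most $\alpha^{-3}o(y)$. The retained part of $b$ costs at most $\kappa c(x)$. The assignments proportional to $f$ have expected cost at most $\kappa c(f)$. By Lemma 5, opening $S_0$ and covering the missing fractions has expected cost at most
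$$o(S_0)+\alpha c(f^0)\le C_0\big(o(y)/\alpha+\alpha c(f)\big).$$
By Lemma 13, the expected total is at most
$$\Big(\frac1{\alpha^3}+\frac{C_0}\alpha\Big)o(y)+\big(\kappa+(1+\kappa)(\kappa+C_0\alpha)\big)c(x).$$
The second coefficient is $3+O(\alpha)$. Taking $\alpha$ to be a sufficiently small constant multiple of $\varepsilon$ proves Theorem 2. ∎
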